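\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\true}{\textsc{true}\xspace}
\newcommand{\false}{\textsc{false}\xspace}
\newcommand{\alldiff}{\textsc{AllDifferent}\xspace}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\no}[1]{\overline{#1}}

\title{CNF Decompositions and Monotone Circuits:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of the theorem of Bessiere, Katsirelos,
  Narodytska and Walsh that a consistency checker has a polynomial
  size CNF decomposition exactly when it has a polynomial size
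  monotone circuit. By definition, such a decomposition never produces
  the empty clause, even when every value is pruned. A single run of
  unit propagation on that input shows which variables to negate so
  that pruning never makes a variable true. Unit propagation is then
  itself a monotone computation, with one bit per variable and at most
  one update per clause. The proof needs neither the normal form of
  the original argument nor the two-bit encoding of later ones. We
  also prove the version for propagators, where we do use the known
  two-bit encoding.
\end{abstract}

\section{Introduction}

A global constraint can be handed to a SAT solver by decomposing it
into clauses. The best decompositions let unit propagation make all
the inferences of a dedicated algorithm. They are known for
constraints such as \textsc{Table} and
\textsc{Regular}~\cite{Bacchus07} and \textsc{Grammar}~\cite{QW07}.
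Bessiere, Katsirelos, Narodytska and Walsh~\cite{BKNW09} found the
limit of this approach: a consistency checker has a small
decomposition into conjunctive normal form (CNF) precisely when it has
a small monotone circuit. In particular, no small decomposition
achieves domain consistency on \alldiff.

The work in this theorem lies in turning a formula into a circuit. A
variable can be \true, \false or unset, while a wire carries just one
bit. We know of two ways around this. The original proof brings the
formula into a normal form, by two lemmas and two corollaries, and
then simulates it with a layered circuit.
Bailleux~\cite[Theorem~8]{Bailleux11} and Gwynne and
Kullmann~\cite[Theorem~6.1]{GK14}, in closely related settings,
instead encode each variable by two bits at each stage of propagation.
The argument of Gwynne and Kullmann is the simplest earlier one that
we know.

We show that the theorem needs neither device. We prune every value,
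propagate once, and negate the variables that became \true. After
that, pruning can only make variables \false. Only two states are
left, and propagating a clause $(\no{v},u_1,\ldots,u_k)$ is just the
assignment $v \leftarrow v\land(u_1\lor\cdots\lor u_k)$. The circuit
is the list of these assignments, repeated often enough.

Several ingredients are inherited. Negating auxiliary variables is an
idea of~\cite{BKNW09}, where it is justified by combining pairs of
failing runs. Repeating all updates until nothing changes is as old as
AC-1~\cite{Mackworth77}, and all the proofs above unroll such a loop.
Our contribution is the observation that one run settles all the
signs, and that the circuit can then be read directly off the clauses.
This uses the requirement, made in~\cite{BKNW09}, that the
decomposition of a checker never produces the empty clause.
Decompositions of propagators do produce it. To convert those into
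circuits we use the two-bit encoding, and we claim no simplification
of that step.

\section{Background}

\paragraph{CSP.}

Consider a constraint on variables $X_1,\ldots,X_r$ with finite
initial domains. A \emph{domain setting} selects a subset, possibly
empty, of each initial domain. We write it as a bit vector $\bbf$,
with $b_{i,j}=1$ iff value $j$ is still available to $X_i$. In the
setting $\zero$, every value is pruned.

A \emph{consistency checker} is a monotone Boolean function $f_C$ of
$\bbf$ that is 0 only when the constraint has no solution within
$\bbf$. A \emph{propagator} is a monotone map $f_P$ on domain settings
that loses no solution and satisfies $f_P(\bbf)\leq\bbf$ and
$f_P(f_P(\bbf))=f_P(\bbf)$. It reports failure by returning $\zero$,
and an empty domain counts as failure. So either $f_P(\bbf)=\zero$ or
no domain in $f_P(\bbf)$ is empty. It enforces \emph{domain
consistency} if each value it keeps is part of a solution within
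$\bbf$. Checkers and propagators are normally required to run in
polynomial time, but we never use this. As usual, ``polynomial size''
refers to a family of constraints and is measured against the length
of $\bbf$.

\paragraph{SAT.}

A clause is a set of literals, written as a tuple. The size $|C|$ of a
CNF formula $C$ is its number of literal occurrences. A \emph{partial
instantiation} is a set of literals, taken to be \true, with no
complementary pair. A clause is \emph{falsified} if all its literals
are \false, and \emph{unit} if one is unset and the rest are \false. A
\emph{step} of unit propagation forces the unset literal of a unit
clause to \true. Steps are taken until a clause is falsified, in which
case the \emph{empty clause} is produced, or until the instantiation
is \emph{closed}, meaning that no clause is unit or falsified. In the
second case we call the result the \emph{fixpoint}.

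Domains are encoded by \emph{input variables} $\xbf=\{x_{i,j}\}$. A
partial instantiation of $\xbf$ \emph{represents} $\bbf$ if $x_{i,j}$
is \false exactly when $b_{i,j}=0$, and is \true only if $j$ is the
last value left to $X_i$. We write $I_\bbf$ for the representation of
$\bbf$ in which no variable is \true. The \emph{bit} of a variable is
0 if it is \false and 1 otherwise. In every representation of $\bbf$,
the bits of the inputs are thus $\bbf$.

\paragraph{Boolean Circuits.}

A \emph{monotone circuit} is an acyclic network of binary $\land$- and
$\lor$-gates whose sources are the inputs and the two constants 0
and~1. Its size is the number of gates. The constants are only a
convenience, as they can be eliminated from any circuit for a
non-constant function. A fixed list of assignments that use only
$\land$ and $\lor$ is a monotone circuit: each operator is a gate, and
each operand is wired to its most recent value. An empty disjunction
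is~0.

\section{CNF decompositions and unit propagation}

We use the two notions of decomposition from~\cite{BKNW09}. Every
auxiliary variable is assumed to occur in the formula, so a formula of
polynomial size has polynomially many of them.

\begin{definition}[Decomposition of a propagator]
  \label{def:prop}
  A formula $C_P$ over the inputs $\xbf$ and auxiliary variables
  $\ybf$ is a CNF decomposition of $f_P$ if, from every representation
  of every domain setting $\bbf$, unit propagation
  \begin{itemize}
  \item produces the empty clause iff $f_P(\bbf)=\zero$;\footnote{The
      ``only if'' part is implicit in~\cite{BKNW09}, where the proof
      of Theorem~1 relies on it.}
  \item otherwise ends with the bits of the inputs equal to
    $f_P(\bbf)$.
  \end{itemize}
\end{definition}

\begin{definition}[Decomposition of a consistency checker]
  \label{def:checker}
  A formula $C_C$ over the inputs $\xbf$, auxiliary variables $\ybf$
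  and an output variable $z$ is a CNF decomposition of $f_C$ if, from
  every representation of every domain setting $\bbf$, unit
  propagation
  \begin{itemize}
  \item forces no input variable and does not produce the empty clause;
  \item makes $z$ \false iff $f_C(\bbf)=0$.
  \end{itemize}
\end{definition}

Settings with empty domains are included, as they are
in~\cite{BKNW09}. There too a checker is a function of all bit
vectors, and Lemma~3 of that paper applies the first condition to the
intersection of any two failing settings.

\begin{example}
  \label{ex:equal}
  Take the constraint $X_1=X_2$ over the values $\{a,b\}$, with the
  checker that returns 1 iff the two domains share a value. One
  decomposition is
  \[
  \begin{array}{lll}
    (x_{1,a},\,y_a) & (x_{2,a},\,y_a) &
      (\no{x}_{1,a},\,\no{x}_{2,a},\,\no{y}_a)\\
    (x_{1,b},\,\no{y}_b) & (x_{2,b},\,\no{y}_b) &
      (\no{y}_a,\,y_b,\,\no{z}).
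  \end{array}
  \]
  Pruning $a$ from either domain makes $y_a$ \true, and pruning $b$
  makes $y_b$ \false. When both have happened, the last clause makes
  $z$ \false.
\end{example}

We need one standard property of unit propagation.

\begin{lemma}
  \label{lem:closed}
  If $M$ is closed and $I\subseteq M$, then unit propagation from $I$
  forces only literals of $M$, and so does not produce the empty
  clause.
\end{lemma}

\begin{proof}
  Suppose a clause forces $l$. By induction, its other literals are
  \false in $M$. It is neither unit nor falsified in $M$, so $l\in M$.
\end{proof}

Taking $M$ to be the fixpoint of any one run shows that the outcome of
unit propagation does not depend on the order of the steps.

\section{Equivalence to monotone circuits}

We now prove the main result of~\cite{BKNW09}, which is Theorem~2
there.

\begin{theorem}
  \label{thm:main}
  The consistency checkers with CNF decompositions of polynomial size
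  are exactly those with monotone circuits of polynomial size.
\end{theorem}

We start from a circuit, and use the familiar one-directional form of
the Tseitin encoding~\cite{Tseitin70,PG86}. For similar statements,
see~\cite[Theorem~7]{Bailleux11} and~\cite[Lemma~6.2]{GK14}.

\begin{lemma}
  \label{lem:to-cnf}
  If $f_C$ has a monotone circuit of size $s$, then it has a CNF
  decomposition of size at most $4s+5$.
\end{lemma}

\begin{proof}
  If the output is an input $x$, replace it by a gate $x\land x$. Take
  a variable for each vertex, with $z$ for the output, and the clauses
  \[
    (\no{g},u,v) \text{ for } g=u\lor v,\qquad
    (\no{g},u),\,(\no{g},v) \text{ for } g=u\land v,\qquad
    (\no{g}) \text{ for } g=0.
  \]
  While $g$ is not \true, its clauses cannot be falsified and can
  force only $\no{g}$. So from any representation of $\bbf$, unit
  propagation does nothing but make non-input variables \false. At the
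  fixpoint, $g$ is \false iff one of its clauses has all its positive
  literals \false. The bits therefore obey the equations of the
  circuit, and the bit of $z$ is $f_C(\bbf)$.
\end{proof}

The next lemma is the whole of the other direction.

\begin{lemma}
  \label{lem:to-circuit}
  If $f_C$ has a CNF decomposition $C_C$ with $n$ non-input variables,
  then it has a monotone circuit of size at most $n|C_C|$.
\end{lemma}

\begin{proof}
  We may assume $f_C(\zero)=0$, since otherwise $f_C$ is the
  constant~1. Unit propagation from $I_\zero$ then reaches a fixpoint
  in which the inputs and $z$ are \false. For each auxiliary variable
  $y$ that is \true there, exchange $y$ and $\no{y}$ throughout $C_C$.
  We still have a decomposition of $f_C$, and now no variable is \true
  in this fixpoint. Since $I_\bbf\subseteq I_\zero$,
  lemma~\ref{lem:closed} shows that \emph{for every $\bbf$, unit
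  propagation from $I_\bbf$ makes no variable \true}.

  So each step from $I_\bbf$ forces a negative literal, and the other
  literals of its clause, being \false, are positive. In terms of
  bits, the steps are exactly those updates
  \begin{equation}
    \label{eq:update}
    v \leftarrow v\land(u_1\lor\cdots\lor u_k)
    \qquad\text{for }(\no{v},u_1,\ldots,u_k)\in C_C
  \end{equation}
  that change a bit, where $v,u_1,\ldots,u_k$ are variables and
  $k\geq 0$.

  Start with the bits $\bbf$ on the inputs and 1 elsewhere, and make
  $n$ passes through the updates~\eqref{eq:update} in any fixed order.
  Until the fixpoint is reached, each pass sets at least one more of
  the $n$ non-input variables, and inputs are never forced. So we end
  at the fixpoint, where the bit of $z$ is $f_C(\bbf)$. This list of
  updates does not depend on $\bbf$. It is a monotone circuit with at
  most $|C_C|$ gates per pass.
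\end{proof}

As $n\leq|C_C|+1$, lemmas~\ref{lem:to-cnf} and~\ref{lem:to-circuit}
prove theorem~\ref{thm:main}.

\begin{example}
  In example~\ref{ex:equal}, the run from $I_\zero$ makes $y_a$ \true
  and makes $y_b$ and $z$ \false. We therefore negate $y_a$. The third
  clause becomes $(\no{x}_{1,a},\no{x}_{2,a},y_a)$, which has two
  negative literals and gives no update. The other five give
  \[
  \begin{array}{lll}
    y_a\leftarrow y_a\land x_{1,a} & y_a\leftarrow y_a\land x_{2,a}\\
    y_b\leftarrow y_b\land x_{1,b} & y_b\leftarrow y_b\land x_{2,b} &
    z\leftarrow z\land(y_a\lor y_b).
  \end{array}
  \]
  In this order, the first pass already leaves
  $(x_{1,a}\land x_{2,a})\lor(x_{1,b}\land x_{2,b})$ in~$z$.
\end{example}

The first paragraph of the proof of lemma~\ref{lem:to-circuit} takes
the place of Lemmas~2 and~3 and Corollaries~2 and~3 of~\cite{BKNW09}.
Nothing has to be proved about the shape of the formula, since a
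clause of any other shape than in~\eqref{eq:update} never takes a step
from $I_\bbf$. The updates are themselves a run of unit propagation,
so there is also no induction matching layers of gates with rounds of
breadth first propagation.

The construction of~\cite{GK14} is already short, and the saving over
it is smaller. That construction keeps two bits per variable at each
stage, translates each clause once for each of its literals, and ends
with a test for contradictions. Ours uses one preliminary run instead.
It keeps one bit per variable, translates each clause at most once,
and relies on the same correspondence between clauses and gates in
both directions of the theorem.

The two-bit encoding has the advantage that it tolerates the empty
clause. We use it, following~\cite{Bailleux11,GK14} and the proof of
Theorem~1 in~\cite{BKNW09}, to obtain the result for propagators. The
argument is direct and needs no conversion between propagators and
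checkers. A circuit for a propagator has one output for each input.

\begin{theorem}
  \label{thm:prop}
  A propagator, with empty domains counted as failure, has a CNF
  decomposition of polynomial size iff it has a monotone circuit of
  polynomial size.
\end{theorem}

\begin{proof}
  $(\leftarrow)$ Let $o_x$ be the output for the input $x$. Encode the
  circuit as in lemma~\ref{lem:to-cnf}. Add the clause $(\no{x},o_x)$
  for each $x\in\xbf$, and the clause $\bigvee_{x\in\xbf}x$. Let $I$
  represent $\bbf$ and put $\abf=f_P(\bbf)$. Unless it produces the
  empty clause first, unit propagation makes $o_x$ \false, and then
  $x$, whenever $a_x=0$. If $\abf=\zero$, this falsifies the last
  clause.

  If $\abf\neq\zero$, let $M$ give each vertex its value in the
  circuit on input $\abf$. As $f_P(\abf)=\abf\neq\zero$, it satisfies
  every clause and so is closed. Also $I\subseteq M$, because
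  $\abf\leq\bbf$ and no domain in $\abf$ is empty. By
  lemma~\ref{lem:closed}, the empty clause is not produced and no $x$
  with $a_x=1$ becomes \false.

  $(\rightarrow)$ We may assume that every clause of $C_P$ has a
  literal, since otherwise $f_P$ is constantly $\zero$. Let
  $m=|\xbf\cup\ybf|$. Keep a bit $[l]$ for each of the $2m$ literals,
  with 0 meaning that $l$ is \false. Initially $[x]=b_x$ for
  $x\in\xbf$, and all other bits are~1. For each clause
  $(l,l_1,\ldots,l_k)$ and each choice of the literal $l$ in it, take
  the update
  \[
    [\no{l}]\leftarrow[\no{l}]\land([l_1]\lor\cdots\lor[l_k]).
  \]
  Bits only decrease, so after $2m$ passes no update changes a bit.

  Let $e=\bigwedge_v([v]\lor[\no{v}])$, over all variables $v$. While
  $e=1$, the bits describe a partial instantiation, initially
  $I_\bbf$. An update that changes a bit then either takes a step of
  unit propagation, if $l$ is unset, or finds a falsified clause, if
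  $l$ is \false. In the second case, and only then, $e$ drops to 0 and
  stays there. So if $e=0$ at the end, the empty clause is produced
  and $f_P(\bbf)=\zero$. If $e=1$ at the end, the bits describe the
  fixpoint, since a unit or falsified clause would still change a bit.
  In both cases the outputs $e\land[x]$ give $f_P(\bbf)$. The circuit
  has at most $2m|C_P|^2+O(m)$ gates, and $m\leq|\xbf|+|C_P|$.
\end{proof}

\section{A non decomposable global constraint}

Bessiere et al.\ combined their theorem with Razborov's lower bound
for matching~\cite{Razborov85} to rule out polynomial size
decompositions of \alldiff. That bound has since been improved.
Cavalar, G\"o\"os, Riazanov, Sofronova and
Sokolov~\cite[Theorem~1]{CGRSS25} show that a monotone circuit
deciding whether a bipartite graph, given by its $r\times r$ adjacency
matrix, has a perfect matching must have size $2^{r^{\Omega(1)}}$. The
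reduction of~\cite{BKNW09} now gives the following.

\begin{corollary}
  For \alldiff on $r$ variables with initial domains $\{1,\ldots,r\}$,
  every CNF decomposition of the domain consistency propagator has
  size $2^{r^{\Omega(1)}}$.
\end{corollary}

\begin{proof}
  Read $\bbf$ as the adjacency matrix of a bipartite graph. The
  solutions within $\bbf$ are its perfect matchings~\cite{Regin94}, so
  one exists iff $f_P(\bbf)\neq\zero$. Given a decomposition $C_P$,
  take the disjunction of the outputs of the circuit built in
  theorem~\ref{thm:prop}. This is a monotone circuit for perfect
  matching whose size is polynomial in $r$ and $|C_P|$.
\end{proof}

\section{Conclusions and Future Work}

We have seen that a CNF decomposition of a consistency checker is very
nearly a monotone circuit already. One run of unit propagation fixes
the signs of its variables, and its clauses with a single negative
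literal then serve as gates. These gates may form cycles, and the
repeated passes are the usual way of unrolling a cyclic monotone
circuit (see~\cite{CO25}). The passes account for the factor $n$ in
lemma~\ref{lem:to-circuit}, which is the only non-linear loss in
either direction of theorem~\ref{thm:main}. We do not know how far
this factor can be reduced.

\end{document}
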